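# Long range dependence spectral estimation from a single moving sensor in manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a functional time series on a manifold, each Laplace–Beltrami eigenspace can have its own memory exponent. Ruiz-Medina and Crujeiras [16] test for long range dependence (LRD) in this model with a growing network of fixed stations. This paper asks what can be learned from one moving sensor, which returns one noisy number per time step.

For an isotropic Gaussian series and a sensor on a closed geodesic, the exponents are identifiable if and only if the step is an irrational fraction of the orbit. The minimax risk is governed by the continued fraction of that number. For almost every step, it is of order $T^{-\beta/(2\beta+2\Delta+1)}$, where $\beta$ is the regularity of the short memory factor and $\Delta$ is the spread of the exponents. Noiseless observation of the whole field outside a fixed ball, however small, gives no better rate. For sufficiently smooth fields on a rotating sphere, almost every polar orbit attains the rate $T^{-\beta/(2\beta+1)}$ of fully observed data. No other inclination does.

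### Highlights

- Research highlight 1. One sensor with an irrational step determines the whole LRD operator. No fixed finite network does.
- Research highlight 2. Among the generic orbits considered, the optimal rate depends only on whether an open set is left unobserved.

## 1 Introduction

Spectral inference for stationary functional time series was first developed under Short Range Dependence (SRD), see [13]. Under LRD, the most persistent subspace is estimated in [8], and its memory exponent in [9]. The framework of [14] replaces this exponent by an LRD operator. On a two-point homogeneous space, the operator has one eigenvalue for each spatial scale. These eigenvalues are estimated under a parametric model in [12], and a test for LRD is given in [15]. Scale-dependent memory also underlies the cointegration results of [2].

For a scalar Gaussian series, the optimal semiparametric rate for the memory exponent is $T^{-\beta/(2\beta+1)}$, by [4]. The effect of additive noise is studied in [5].

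Discrete spatial observation is introduced in [16]. There, the field is reconstructed at each time from a network of stations, and the limit under the null hypothesis is stated for more than $T^2$ stations. Satellite measurements are named as an intended application. A satellite, however, is in one place at a time, so the field cannot be reconstructed from simultaneous readings. Its record is a scalar series that mixes every spatial scale. Can the memory of each scale still be recovered, and at what cost?

Three lines of earlier work are close to this question. Salby [17] describes how orbital sampling aliases wavenumber with frequency, and finds the bounded spectral region that an orbit resolves. The polar gap left by an inclined orbit is studied for static fields in [18]. Recently, [10] obtained minimax rates for the angular power spectrum from one partially observed realization; there, a sufficiently regular domain containing a neighbourhood of a great circle is as good as the whole sphere. Finally, continued fractions are known to govern minimax rates in boxcar deconvolution [6]. To our knowledge, neither identifiability nor rates have been obtained for the LRD operator from a moving sensor.

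This paper obtains both, with no band limitation. Theorem 1 shows that, in contrast with [10], any open gap costs a power of $T$. Theorem 2 bounds the minimax risk of a geodesic sensor from both sides, uniformly in its speed. For almost every speed, one sensor loses nothing beyond the cost of the gap. Theorem 3 shows that a polar orbit removes this cost too.

The paper is organized as follows. Section 2 introduces the model and the estimator. Section 3 gives the assumptions and the moment bounds. The main results are in Section 4, and are illustrated in Section 5. Section 6 contains concluding remarks. Appendix A collects the spectral background, and Appendix B the proofs.

## 2 Methodological approach

Let $\mathbb M_d$ be a connected and compact two-point homogeneous space of dimension $d\ge2$, scaled to have diameter $\pi$, with normalized measure $\nu$. The Laplace–Beltrami eigenspace $\mathcal H_m$ has dimension $N_m$, real orthonormal basis $\{S_{m,j}\}$, and zonal function $P_m$, defined by
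$$\sum_{j=1}^{N_m}S_{m,j}(x)S_{m,j}(y)=N_mP_m(\operatorname{dist}(x,y)).\tag{1}$$
For real $x$, let $\|x\|$ be its distance to $2\pi\mathbb Z$.

### 2.1 Formulation of the estimation problem

Consider $X_t=\sum_{m,j}X_{mj}(t)S_{m,j}$, $t\in\mathbb Z$. The sequences $X_{mj}$ are independent, centred, stationary and Gaussian, with spectral densities
$$f_m(\omega)=M_m(\omega)|\omega|^{-\alpha(m)},\qquad\omega\in[-\pi,\pi],\tag{2}$$
where $M_m$ is even, continuous and positive. The numbers $\alpha(m)$ are the eigenvalues of the LRD operator $\mathcal A$. With $g_m=N_mf_m$,
$$E[X_t(x)X_{t'}(y)]=\sum_{m\ge0}c_m(t-t')P_m(\operatorname{dist}(x,y)),\qquad c_m(\tau)=\int_{-\pi}^{\pi}g_m(\omega)e^{i\tau\omega}d\omega.\tag{3}$$
The sensor follows a known trajectory $Z_t\in\mathbb M_d$ and records
$$Y_t=X_t(Z_t)+\varepsilon_t,\qquad t=0,\dots,T-1.\tag{4}$$
A degree $n\ge0$ is fixed throughout, and the aim is to estimate $\alpha(n)$. The other degrees are unknown, and may be more persistent.

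### 2.2 Weighted lag products

Fix a nonzero function $\psi\ge0$ in $C_c^\infty(0,1)$. For an integer $1\le H\le T/3$, put $\psi_p(t)=\psi(t/H-2p)$ and $Q=\lfloor T/(3H)\rfloor$. Given real weights $w(t,t')$, define
$$\widehat J_H=\frac1{QH}\sum_{p=0}^{Q-1}\sum_{t,t'}\psi_p(t)\psi_{p+1}(t')\,w(t,t')\,Y_tY_{t'}.\tag{5}$$
The windows are disjoint, so white noise does not affect the mean. The weights will cancel the degrees $m\ne n$, so that $\widehat J_H$ estimates $J_H$ below. The estimator of $\alpha(n)$ compares two scales, as in wavelet methods [1]:
$$J_H=\frac1H\sum_{t,t'}\psi_0(t)\psi_1(t')c_n(t-t'),\qquad\widehat\alpha_H=\log_2\frac{\widehat J_{2H}}{\widehat J_H}.\tag{6}$$
The value $\widehat\alpha_H$ is clipped to the interval $[l,L]$ of Section 3.2. It is set equal to $l$ if either statistic is nonpositive.

## 3 Theoretical results for data observed along a trajectory

### 3.1 Trajectories

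A *geodesic sensor* has $Z_t=\mathfrak g(vt)$, where $\mathfrak g$ is a unit speed geodesic and $v=2\pi\vartheta$. Every geodesic is closed, with length $2\pi$, and $\operatorname{dist}(Z_t,Z_{t'})=\|v(t-t')\|$.

Let $1=q_0\le q_1<q_2<\cdots$ be the denominators of the continued fraction convergents of $\vartheta$. For rational $\vartheta$ the list ends at its denominator, and $q_{j+1}=\infty$ is understood when $q_j$ is the last term. The best approximation property [7] gives
$$\|kv\|\ge\pi/q_j\quad(0<|k|<q_j),\qquad\|q_jv\|\le2\pi/q_{j+1}.\tag{7}$$

A *satellite* with inclination $\iota\in(0,\pi)$ over the rotating sphere $\mathbb S_2$ has $Z_t=\Phi(t\mathbf v)$, where $\mathbf v\in\mathbb R^2$ and
$$\Phi(x_1,x_2)=\operatorname{Rot}(x_1)\,(\cos x_2,\ \cos\iota\sin x_2,\ \sin\iota\sin x_2)'.\tag{8}$$
Here $\operatorname{Rot}(x_1)$ is the rotation by $x_1$ about the third axis. The orbit is *polar* if $\iota=\pi/2$.

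### 3.2 Assumptions

Fix $0<l<L<1/2$, $\beta\in(0,2]$, $s>d/2$, $\delta\in(0,1/4]$ and $R\ge1$, and put $\Delta=L-l$. The class $\mathcal C$ consists of the models satisfying the following conditions.

**(i)** The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, independent of $X$, with $0\le\sigma^2\le R$. Also, $0\le\alpha(m)\le L$ for all $m$.

**(ii)** The periodic extension of each $g_m$ is holomorphic near $\mathcal D=\{x+iy:\|x\|>0,\ |y|\le\delta\|x\|\}$. There are numbers $B_m$ such that, on $\mathcal D$,
$$|g_m(x+iy)|\le B_m\|x\|^{-L},\qquad\sum_m(1+m)^{2s}B_m\le R.\tag{9}$$

**(iii)** $\alpha(n)\ge l$, and
$$R^{-1}\le M_n(0)\le R,\qquad|M_n(\omega)-M_n(0)|\le R|\omega|^\beta.\tag{10}$$

The lower bounds assume that $R$ exceeds a constant depending only on $\mathbb M_d,n,l,L,\beta,s$. Constants $c,C$ may depend on the class, on the windows and on auxiliary exponents. They never depend on $T$, $H$, $\vartheta$ or the model.

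**Remark 1.** Condition (ii) implies $X_t\in H^s(\mathbb M_d)$ almost surely, as assumed in [16]. Some regularity away from zero frequency is used because motion shifts other frequencies onto the pole. The multifractionally integrated SPHARMA models of [12] satisfy (9) and (10) with $\beta=2$ and suitable $\delta,R$. For this, it suffices that their roots stay uniformly away from the unit circle and that their innovations lie in $H^s$.

The first lemma bounds the modulated block covariances
$$I_m(p,p';\lambda,\lambda')=\frac1H\sum_{t,t'}\psi_p(t)\psi_{p'}(t')\,c_m(t-t')\,e^{i(\lambda t-\lambda't')}.$$

**Lemma 1.** *Under (i)–(ii), the following bounds hold for every integer $r\ge1$.*

(a) $H^{-1}\sum_{t,t'}\psi_p(t)\psi_{p'}(t')|c_m(t-t')|\le CB_mH^L(1+|p-p'|)^{L-1}$.

(b) *If $p\ne p'$, then* $|I_m(p,p';\lambda,\lambda')|\le C_rB_mH^L\big(H\max\{\|\lambda\|,\|\lambda'\|\}\big)^{-r}$.

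(c) $|I_m(p,p;\lambda,\lambda')|\le C_rB_mH^L(H\|\lambda-\lambda'\|)^{-r}$ *and* $|I_m(p,p;\lambda,\lambda)|\le CB_m\|\lambda\|^{-L}$.

(d) *If (10) holds and $\alpha=\alpha(n)$, then*
$$|J_H-N_nM_n(0)\Lambda(\alpha)H^\alpha|\le CH^{\alpha-\beta},\qquad\sum_{p'\in\mathbb Z}I_n(p,p';0,0)^2\le CH^{2\alpha}.$$
*The function $\Lambda$ is continuous on $[0,L]$, positive on $(0,L]$, and zero at $0$.*

The proof uses a contour shift and summation by parts (see B.1).

**Lemma 2.** *Under (i)–(ii), for any trajectory,*
$$\operatorname{Var}(\widehat J_H)\le C\sup|w|^2\,H^{2L+1}/T.$$
*If also (iii) holds, $6H\le T$, and $E|\widehat J_{H'}-J_{H'}|\le AH^{\alpha(n)}$ for $H'\in\{H,2H\}$, then*
$$E|\widehat\alpha_H-\alpha(n)|\le C(H^{-\beta}+A).$$

This follows from Isserlis' formula and Lemma 1 (see B.2). In what follows,
$$\kappa=2s+\frac{d-1}2.$$

**Proposition 1.** *Assume (i)–(ii), and consider a geodesic sensor. For each denominator $q=q_j$ there are weights, depending only on $\mathbb M_d,n,v,q$, such that for each $\varsigma>0$ and $q^{1+\varsigma}\le H\le T/3$,*
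$$E|\widehat J_H-J_H|\le C_\varsigma H^L\left(q^{-\kappa}+\sqrt{H/T}\right).\tag{11}$$

The weights turn an average over time lags into a quadrature over distances (see B.3).

## 4 Asymptotic analysis of the LRD estimation procedure

For any observation scheme, the minimax risk is
$$\mathcal R_T=\inf_{\widehat\alpha}\sup_{\mathcal C}E|\widehat\alpha-\alpha(n)|,$$
where the infimum runs over all estimators. Two rates will appear:
$$\rho_T^{\rm full}=T^{-\beta/(2\beta+1)},\qquad\rho_T^{\rm gap}=T^{-\beta/(2\beta+2\Delta+1)}.$$

### 4.1 Lower bounds under incomplete coverage

Let $\mathcal R_T(\Omega)$ be the minimax risk when $X_t(x)$ is observed without noise for all $x\in\Omega$ and $0\le t<T$.

**Theorem 1.** *One has $\mathcal R_T(\mathbb M_d)\ge c\rho_T^{\rm full}$. For every closed set $\Omega\ne\mathbb M_d$,*
$$\mathcal R_T(\Omega)\ge c_\Omega\,\rho_T^{\rm gap}.$$

The first bound is that of [4], adapted to $\mathcal C$. The second applies to every sampling scheme confined to $\Omega$, whatever the number of sensors. It holds because, on $\Omega$, the other degrees can imitate a field of degree $n$ with memory $L$ (see B.4).

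### 4.2 A sensor on a geodesic

Let $\mathcal R_T(\vartheta)$ be the minimax risk of the geodesic sensor. Put
$$\zeta_*=\frac{\kappa}{\beta+\Delta},\qquad\xi=\beta\zeta_*.$$
Since $\kappa>5/2>\beta+\Delta$, one has $\zeta_*>1$. Define
$$\rho_T(\vartheta,\gamma)=\rho_T^{\rm gap}+\min_j\left\{q_j^{-\xi}+\frac{q_j^{\gamma}}{\sqrt T}\right\}.\tag{12}$$

**Theorem 2.** *Let $0<\gamma_-<\Delta+\frac12<\gamma_+$. There are $c,C>0$ such that, for all $T\ge1$ and all $\vartheta\in\mathbb R$,*
$$c\,\rho_T(\vartheta,\gamma_-)\le\mathcal R_T(\vartheta)\le C\,\rho_T(\vartheta,\gamma_+).$$

The upper bound follows from Proposition 1. The lower bound uses a perturbation of the space–time covariance that vanishes exactly on the track (see B.5).

Thus, when $q_{j+1}$ is much larger than $q_j$, the risk stalls at the level $q_j^{-\xi}$. It stays there until the record is long enough to use the next convergent.

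For irrational $\vartheta$, let $\zeta(\vartheta)=\limsup_j\log q_{j+1}/\log q_j\in[1,\infty]$. This equals $1$ for almost every $\vartheta$, see [7].

**Corollary 1.**

(a) *$\mathcal R_T(\vartheta)\to0$ if and only if $\vartheta$ is irrational.*

(b) *If $\vartheta$ is rational with denominator $q$, two models in $\mathcal C$ with different $\alpha(n)$ give the same law to the entire record. Uniformly in $q$ and $T\ge q^{2\beta+2}$,*
$$\mathcal R_T(\vartheta)\asymp\rho_T^{\rm gap}+q^{-\xi}.$$

(c) *If $\zeta(\vartheta)<\zeta_*$, and $\Omega\ne\mathbb M_d$ is any closed set containing the geodesic, then*
$$\mathcal R_T(\vartheta)\asymp\mathcal R_T(\Omega)\asymp\rho_T^{\rm gap},$$
*with implied constants that depend on $\vartheta$ and $\Omega$.*

(d) *If $\zeta(\vartheta)\ge\zeta_*$, then*
$$\liminf_{T\to\infty}\frac{-\log\mathcal R_T(\vartheta)}{\log T}=\frac{\xi}{2\xi+(2\Delta+1)\zeta(\vartheta)},\qquad\limsup_{T\to\infty}\frac{-\log\mathcal R_T(\vartheta)}{\log T}=\frac{\beta}{2\beta+2\Delta+1}.$$

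The two limits in (d) differ when $\zeta(\vartheta)>\zeta_*$, so the threshold $\zeta_*$ is sharp. The proof consists in evaluating (12) (see B.6).

**Remark 2.** The nonidentifiability in (b) also holds for every fixed finite network of stations (see the end of B.5).

### 4.3 A satellite over a rotating sphere

Let $\mathbb M_d=\mathbb S_2$ and $s>\beta+\Delta$. Assume that, for some $c_{\mathbf v}>0$ and $\zeta<\min\{4,\,2s/(\beta+\Delta)\}$,
$$\|k\cdot\mathbf v\|\ge c_{\mathbf v}|k|^{-\zeta},\qquad k\in\mathbb Z^2\setminus\{0\},\tag{13}$$
where $|k|$ is the maximum norm. One may take $\zeta>2$, so almost every $\mathbf v$ qualifies, by the Borel–Cantelli lemma.

**Theorem 3.** *Under these conditions, the minimax risk of the satellite (8) satisfies*
$$\mathcal R_T\asymp\rho_T^{\rm full}\quad\text{if }\iota=\pi/2,\qquad\qquad\mathcal R_T\asymp\rho_T^{\rm gap}\quad\text{if }\iota\ne\pi/2.$$
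*The implied constants may depend on $\iota$ and $\mathbf v$.*

On a polar orbit the weights in (5) can be chosen to factorize. The memory of the other degrees is then removed from the variance as well as from the mean (see B.7).

### 4.4 Consistency of a test for LRD at one scale

Let $\mathcal C_0$ be defined as $\mathcal C$, with $\alpha(n)=0$ in place of $\alpha(n)\ge l$. The other degrees may display LRD under this null hypothesis.

**Corollary 2.** *Consider a geodesic sensor with irrational $\vartheta$. Let $q$ be the largest denominator with $q^6\le T$, let $H=q^2$, and use the weights of Proposition 1. The test that rejects when $\widehat J_H>1$ has error probabilities tending to zero, uniformly over $\mathcal C_0$ and $\mathcal C$.*

The proof combines (11) with Lemma 1(d) (see B.8).

The degree $n$ was arbitrary. Hence one irrational track identifies the whole operator $\mathcal A$, among the models satisfying (i)–(ii) whose factors $M_m$ are Hölder continuous at zero.

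## 5 Practical illustrations

Take $d=2$, $s=3$, $l=0.2550$ and $L=0.4929$, the values of Example 1 in [16], together with $\beta=2$. Then $\kappa=6.5$, $\zeta_*\approx2.90$ and $\xi\approx5.81$. The table evaluates the results of Section 4; it does not report simulations.

| Observation scheme | Minimax risk |
|---|---|
| Whole sphere, without noise | $T^{-0.400}$ |
| One polar satellite, almost every $\mathbf v$ | $T^{-0.400}$ |
| Whole sphere except a small cap, without noise | $T^{-0.365}$ |
| One satellite at inclination $98^\circ$, almost every $\mathbf v$ | $T^{-0.365}$ |
| One geodesic sensor, $\zeta(\vartheta)<2.90$ | $T^{-0.365}$ |
| One geodesic sensor, $\zeta(\vartheta)=10$ | exponent oscillates between $0.220$ and $0.365$ |
| One geodesic sensor with period $q$, as $T\to\infty$ | $q^{-5.81}$ |

## 6 Concluding remarks

The LRD operator can be estimated without reconstructing the field. Long memory makes the covariance vary slowly with the lag, while a moving sensor sweeps quickly through all distances. This separation of time scales is what lets one scalar record resolve the spatial scales.

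Some limitations remain. Theorem 2 determines the exponent $\gamma$ in (12) only up to an arbitrarily small error, although the orders in Corollary 1(b)–(c) and Theorem 3 are exact. The dependence of $c_\Omega$ on the size of the gap is not quantified. The estimators are tuned with $\beta$, $\Delta$ and $s$, and the proofs use Gaussianity and isotropy.

## Appendix A. Spectral background

The following facts about two-point homogeneous spaces are classical [3]. The zonal functions are normalized Jacobi polynomials,
$$P_m(\theta)=P_m^{(a,b)}(\cos\theta)/P_m^{(a,b)}(1),\qquad a=\frac{d-2}2,\quad-\frac12\le b\le a.$$
Thus $P_m$ is an even trigonometric polynomial of degree $m$, with $|P_m|\le1$. The distance between two independent uniform points has law $\mu(d\theta)=\varpi(\theta)d\theta$ on $[0,\pi]$, where
$$\varpi(\theta)\propto\sin^{2a+1}\tfrac\theta2\,\cos^{2b+1}\tfrac\theta2,\qquad N_n\int P_nP_m\,d\mu=\delta_{mn}.\tag{A.1}$$
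For any Jacobi parameters, $P_m^{(a,b)}(1)\asymp(1+m)^a$. By Theorem 7.32.2 in [19], for $m\ge1$ and $0\le\theta\le\pi/2$,
$$|P_m(\theta)|\le C(1+m\theta)^{-a-1/2},\qquad|P_m(\pi-\theta)|\le Cm^{b-a}(1+m\theta)^{-b-1/2}.\tag{A.2}$$

**Lemma 3.** *The coefficients of $\cos k\theta$ in the basis $P_0,\dots,P_k$ have absolute sum at most $C(1+k)^{(d-1)/2}$.*

*Proof.* Let $a_1>a_0\ge-1/2$, $b_0\ge-1/2$ and $k\ge1$. By formula 18.18.14 in [11], the coefficient of $P_m^{(a_1,b_0)}$ in $P_k^{(a_0,b_0)}$, for $m\le k$, is
$$\frac{\Gamma(k+b_0+1)}{\Gamma(k+a_0+b_0+1)}\cdot\frac{(2m+a_1+b_0+1)\Gamma(m+a_1+b_0+1)}{\Gamma(m+b_0+1)}\cdot\frac{\Gamma(k+m+a_0+b_0+1)}{\Gamma(k+m+a_1+b_0+2)}\cdot\frac{(a_0-a_1)_{k-m}}{(k-m)!}.$$
The first three factors are $O(k^{-a_0})$, $O(k^{a_1+1})$ and $O(k^{a_0-a_1-1})$, so their product is bounded. The last is $O((1+k-m)^{a_0-a_1-1})$, which is summable. Raising the first parameter is therefore a bounded operation on $\ell^1$ coefficient sequences. By reflection, so is raising the second.

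Apply both operations to $\cos k\theta=P_k^{(-1/2,-1/2)}(\cos\theta)/P_k^{(-1/2,-1/2)}(1)$. The normalizations contribute $O(k^{1/2})$ and $O(k^a)$. ∎

Finally, fix an even $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For a bounded periodic function $\phi$ and $K>0$, let $\phi_K$ have Fourier coefficients $\chi(k/K)\widehat\phi(k)$. Then
$$\phi_K(\theta)=\int_{\mathbb R}\phi(\theta-x/K)\,\check\chi(x)\,dx,\tag{A.3}$$
where $\check\chi$ is a Schwartz function. In several variables, the operation is applied to each coordinate. It increases supremum norms and Lipschitz constants by at most a fixed factor.

## Appendix B. Proof of the results

### B.1 Proof of Lemma 1

For integer $\tau\ge1$, move the integral in (3) to the contour $z=x+i\delta|x|$, $|x|\le\pi$. The vertical segments at $\pm\pi$ cancel by periodicity. The origin contributes nothing, since $L<1$. The new integral defines a smooth function of real $\tau>0$, and
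$$|c_m^{(r)}(\tau)|\le C_rB_m\int_0^\infty x^{r-L}e^{-\delta\tau x}dx\le C_rB_m\tau^{L-1-r},\qquad r\ge0.\tag{B.1}$$
Since $c_m$ is even and $|c_m(0)|\le CB_m$, part (a) follows.

For $F\in C_c^\infty(\mathbb R)$, repeated summation by parts gives
$$\Big|\sum_tF(t)e^{i\lambda t}\Big|\le C_r\|\lambda\|^{-r}\int|F^{(r)}|.\tag{B.2}$$

For (b), note that $|t-t'|\ge H$ on the supports. Fix $t'$ and take $F(t)=\psi_p(t)c_m(|t-t'|)$. By (B.1), $\int|F^{(r)}|\le C_rB_mH^{L-r}$. Apply (B.2) and average over $t'$. The roles of $t$ and $t'$ can be exchanged.

For the first bound in (c), fix $\tau=t-t'$. Apply (B.2) to $\psi_p(t)\psi_p(t-\tau)$ at frequency $\lambda-\lambda'$, and then use $\sum_{|\tau|<H}|c_m(\tau)|\le CB_mH^L$.

For the second bound in (c), put $F_H(\omega)=H^{-1}|\sum_t\psi(t/H)e^{it\omega}|^2$. By (B.2), $F_H(\omega)\le CH(1+H\|\omega\|)^{-4}$. Also,
$$I_m(p,p;\lambda,\lambda)=\int_{-\pi}^\pi g_m(\omega)F_H(\omega+\lambda)\,d\omega.$$
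On $|\omega|\ge\|\lambda\|/2$, use $g_m\le CB_m\|\lambda\|^{-L}$ and $\int F_H\le C$. On the complement, $F_H(\omega+\lambda)\le C/\|\lambda\|$, and $g_m$ has integral at most $CB_m\|\lambda\|^{1-L}$.

For (d), write
$$I_n(p,p';0,0)=\int_{-\pi}^\pi g_n(\omega)F_H(\omega)e^{2iH(p-p')\omega}d\omega.\tag{B.3}$$
Poisson summation gives $F_H(\omega)=H|\widehat\psi(H\omega)|^2+O(H^{-2})$ on $[-\pi,\pi]$, where $\widehat\psi(x)=\int\psi(y)e^{ixy}dy$. Since $J_H=I_n(0,1;0,0)$, condition (10) gives the first claim, with
$$\Lambda(\alpha)=\int_{\mathbb R}\frac{|\widehat\psi(x)|^2\cos2x}{|x|^{\alpha}}dx=2\Gamma(1-\alpha)\sin\frac{\pi\alpha}2\iint\frac{\psi(y)\psi(y')}{(2+y'-y)^{1-\alpha}}\,dy\,dy'.$$
The last expression shows the stated properties of $\Lambda$.

Substituting $x=2H\omega$ writes (B.3) as the Fourier transform, at $p-p'$, of a function bounded by $CH^\alpha|x|^{-\alpha}(1+|x|)^{-4}$. Its periodization has $L^2$ norm at most $CH^\alpha$, because $\alpha\le L<1/2$. Parseval's identity gives the second claim. ∎

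### B.2 Proof of Lemma 2

Let $\bar a_{pp'}=H^{-1}\sum_{t,t'}\psi_p(t)\psi_{p'}(t')|E[Y_tY_{t'}]|$. By Lemma 1(a) and (i), $\bar a_{pp'}\le CH^L(1+|p-p'|)^{L-1}$. Isserlis' formula and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(\widehat J_H)\le\frac{\sup|w|^2}{Q^2}\sum_{p,p'=0}^{Q-1}\big(\bar a_{pp'}\bar a_{p+1,p'+1}+\bar a_{p,p'+1}\bar a_{p+1,p'}\big)\le\frac{2\sup|w|^2}{Q^2}\sum_{p,p'=0}^Q\bar a_{pp'}^2.\tag{B.4}$$
Since $2L-2<-1$, this is at most $C\sup|w|^2H^{2L}/Q$.

Next, write $\widehat J_{H'}=N_nM_n(0)\Lambda(\alpha)(H')^\alpha(1+U_{H'})$, with $\alpha=\alpha(n)$. By Lemma 1(d), $E|U_{H'}|\le C(H^{-\beta}+A)$. It remains to note that
$$|\widehat\alpha_H-\alpha|\le C(|U_H|+|U_{2H}|).$$
If both terms on the right are at most $1/2$, this follows from the mean value theorem. Otherwise, it follows from the clipping. ∎

### B.3 Proof of Proposition 1

Put
$$\phi(\theta)=\pi N_nP_n(\theta)\varpi(\|\theta\|),\qquad K=q/3,\qquad w(t,t')=\phi_K(v(t-t')).$$
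The weights are uniformly bounded, so Lemma 2 gives the second term in (11). The mean is
$$E\widehat J_H=\sum_{m\ge0}\frac1H\sum_{t,t'}\psi_0(t)\psi_1(t')\,c_m(t-t')\,(\phi_KP_m)(v(t-t')).$$

*Degrees $m\le K$.* The trigonometric polynomial $\phi_KP_m$ has bounded coefficients and frequencies $|k|<q$. Its constant coefficient equals that of $\phi P_m$, which is $\delta_{mn}$ by (A.1). By (7) and Lemma 1(b), these degrees contribute
$$J_H\mathbf 1_{\{n\le K\}}+O\big(qH^L(H/q)^{-r}\big).$$
Since $H/q\ge q^\varsigma$, the remainder is $O(H^Lq^{-\kappa})$ for large $r$. If $n>K$, then $q<3n$, and $J_H$ is itself $O(H^Lq^{-\kappa})$.

*Degrees $m>K$.* By (A.1) and (A.3), for $0\le\theta\le\pi/2$,
$$|\phi_K(\theta)|\le C(\theta+1/K)^{2a+1},\qquad|\phi_K(\pi-\theta)|\le C(\theta+1/K)^{2b+1}.$$
Both bounds in (A.2) are nonincreasing in $m$, so $m$ may be replaced by $K$ in them. Multiplying gives $\sup|\phi_KP_m|\le CK^{-a-1/2}$. By Lemma 1(a) and (9), these degrees contribute at most
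$$CH^LK^{-(d-1)/2}\sum_{m>K}B_m\le CH^Lq^{-\kappa}.\qquad∎$$

### B.4 Proof of Theorem 1

We use Le Cam's bound in the following form [20, Chapter 2]. If two models in $\mathcal C$ have values of $\alpha(n)$ at distance $\epsilon$, and the Kullback–Leibler divergence between the laws of the data is at most $1/2$, then $\mathcal R_T\ge\epsilon/4$.

Write $u=u(\omega)=2-2\cos\omega$, so that $4\pi^{-2}\|\omega\|^2\le u\le\|\omega\|^2$. Put $\mathfrak b_m=(1+m)^{-2s-2}$. For a periodic function $F$, let $F^\vee(\tau)=\int_{-\pi}^\pi F(\omega)e^{i\tau\omega}d\omega$.

**Lemma 4.** *Let $\alpha_0\in\{l,L\}$ and $\eta>0$. Let $F$ be even, with*
$$0\le F(\omega)\le A|\omega|^{-\alpha_0}\min\big\{(\eta/|\omega|)^{1/8},\ \eta/|\omega|\big\},\qquad|\omega|\le\pi.\tag{B.5}$$
*Consider $T$ consecutive values of centred stationary Gaussian sequences with spectral densities $f+F$ and $f=u^{-\alpha_0/2}$. The divergence of the first law from the second is at most $CA^2(1+T\eta)$.*

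*Proof.* Let $e_0,\dots,e_{T-1}$ be an orthonormal basis, in $L^2(f\,d\omega)$, of the polynomials in $e^{i\omega}$ of degree less than $T$. The matrix $\big(\int e_j\overline{e_k}F\big)_{j,k}$ has eigenvalues $x_j\ge0$. The divergence equals $\frac12\sum_j(x_j-\log(1+x_j))$. By Bessel's inequality, this is at most
$$\frac14\sum_jx_j^2\le\frac14\int(F/f)^2\sum_j|e_j|^2f\,d\omega.$$
The sum $\sum_j|e_j(\omega)|^2$ is the supremum of $|e(\omega)|^2$ over such polynomials $e$ of unit norm. Reproduce $e$ with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. This gives
$$\sum_j|e_j(\omega)|^2\le C\int_{-\pi}^\pi\min\{T^2,\|\omega-x\|^{-2}\}\,|x|^{\alpha_0}dx\le C\big(T|\omega|^{\alpha_0}+T^{1-\alpha_0}\big).$$
Since $1/4+\alpha_0<1$, integration of (B.5) bounds the divergence by $CA^2\big(T\eta+(T\eta)^{1-\alpha_0}\big)$. ∎

**Lemma 5.** *Let the data be observed in a closed set $\Omega\ne\mathbb M_d$, at times $0\le t<T$. Suppose that model 0 has $g_m\ge\mathfrak b_mu^{-L/2}$ for all $m\ne n$. Suppose also that the covariance of the data under model 1 equals that under model 0 plus*
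$$F^\vee(t-t')P_n(\operatorname{dist}(x,x')),$$
*where $F$ satisfies (B.5) with $\alpha_0=L$. Then the divergence is at most $C_\Omega A^2(1+T\eta)$.*

*Proof.* Choose a nonzero smooth $\varphi\ge0$ that vanishes on $\Omega$. Eigenfunctions are real analytic, so the form $\int\varphi SS'd\nu$ is positive definite on $\mathcal H_n$. Hence there are $S_j^*\in\mathcal H_n$ such that $\widetilde S_j=S_{n,j}-\varphi S_j^*$ is orthogonal to $\mathcal H_n$. This function is smooth, and equals $S_{n,j}$ on $\Omega$.

Let $\ell$ be a real linear combination of point evaluations in $\Omega$. Expanding $\widetilde S_j$ in eigenfunctions gives
$$\ell(S_{n,j})^2=\ell(\widetilde S_j)^2\le\Big(\sum_{m\ne n}\sum_k\frac{N_m}{\mathfrak b_m}\langle\widetilde S_j,S_{m,k}\rangle^2\Big)\Big(\sum_{m\ne n}\sum_k\frac{\mathfrak b_m}{N_m}\ell(S_{m,k})^2\Big).$$
The first factor is finite, by smoothness. Sum over $j$ and use (1). For some $c'>0$, the kernel $\sum_{m\ne n}\mathfrak b_mP_m-c'P_n$ is then nonnegative definite on $\Omega$.

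Consequently, under model $k\in\{0,1\}$, the data have the law of $W+V^k$. Here $W$ is a Gaussian process common to both models, and $V^k$ is an independent field of pure degree $n$, with $g_n=c'u^{-L/2}+kF$. By data processing, it suffices to apply Lemma 4 to the $N_n$ coefficient sequences of $V^k$. ∎

*The two spectra at degree $n$.* As in [4], the memory is changed only below a frequency $h$. The change is made analytic here. Fix $0<\varsigma\le\min\{\Delta/2,\beta,1/8\}$ and $0<c_0\le\varsigma$. For $0<h\le1$ and $0<\epsilon\le c_0h^\beta$, define
$$G(z)=z^{-l/2}\big[(1+h^2/z)^{\epsilon/2}-1\big],\qquad\operatorname{Re}z>0.$$
If $\operatorname{Re}x>0$ and $\epsilon\le\lambda\le2$, integration along the segment from $0$ to $x$ gives
$$|(1+x)^{\epsilon/2}-1|\le\frac\epsilon{\sqrt2}\int_0^{|x|}(1+y)^{\epsilon/2-1}dy\le\sqrt2\,\frac\epsilon\lambda|x|^{\lambda/2}.\tag{B.6}$$
Therefore,
$$|G(z)|\le\sqrt2\,\frac\epsilon\lambda\,h^\lambda|z|^{-(l+\lambda)/2},\qquad\epsilon\le\lambda\le2.\tag{B.7}$$
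Moreover, if $z=x+iy\in\mathcal D$ and $\eta\ge\|x_0\|$, then
$$\operatorname{Re}u(z+x_0)+\eta^2\ge u(x+x_0)+\|x_0\|^2-2y^2\ge\Big(\frac2{\pi^2}-\frac18\Big)\|x\|^2\ge\frac{\|x\|^2}{14}.\tag{B.8}$$

Set
$$g_n^0=u^{-l/2},\qquad g_n^1=g_n^0+G(u)=h^\epsilon\,u^{-(l+\epsilon)/2}\,(1+u/h^2)^{\epsilon/2}.\tag{B.9}$$
The memory exponents are $l$ and $l+\epsilon\le L$. One has $1/2\le h^\epsilon\le1$. By (B.6) with $\lambda=\beta$, the last factor in (B.9) differs from $1$ by at most $\sqrt2|\omega|^\beta$. So both spectra satisfy (iii). By (B.7) and (B.8), they also satisfy the bound in (9), with $B_n\le C$.

*Conclusion.* Put $g_m=\mathfrak b_mu^{-L/2}$ for $m\ne n$ in both models, which then belong to $\mathcal C$. Take $F=G(u)$ and $\epsilon=c_0h^\beta$.

For full observation, use (B.7) with $\lambda=1/8$ and $\lambda=1$. This gives (B.5) with $\alpha_0=l$, $\eta=h$ and $A=C\epsilon$. With $h=T^{-1/(2\beta+1)}$, Lemma 4 bounds the divergence by $Cc_0^2$.

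For observation on $\Omega$, use $\lambda=\Delta+1/8$ and $\lambda=\Delta+1$. This gives (B.5) with $\alpha_0=L$, $\eta=h$ and $A=C\epsilon h^\Delta$. With $h=T^{-1/(2\beta+2\Delta+1)}$, Lemma 5 bounds the divergence by $C_\Omega c_0^2$.

In both cases, choose $c_0$ small and apply Le Cam's bound. ∎

### B.5 Proof of Theorem 2

Write $H_T=T^{1/(2\beta+2\Delta+1)}$, so that $H_T^{-\beta}=H_T^{\Delta+1/2}T^{-1/2}=\rho_T^{\rm gap}$.

**Upper bound.** Choose $\varsigma>0$ with $1+\varsigma\le\zeta_*$ and $(1+\varsigma)(\Delta+1/2)\le\gamma_+$. For $q=q_j$, take
$$H=\big\lceil\max\{q^{1+\varsigma},\ \min(q^{\zeta_*},H_T)\}\big\rceil.$$
Proposition 1 and Lemma 2 give
$$\mathcal R_T(\vartheta)\le C\big(H^{-\beta}+H^\Delta q^{-\kappa}+H^{\Delta+1/2}T^{-1/2}\big).$$
This also holds trivially when $6H>T$. Since $H\le2q^{\zeta_*}$, the three terms are bounded by constant multiples of $q^{-\xi}+\rho_T^{\rm gap}$, of $q^{-\xi}$, and of $q^{\gamma_+}T^{-1/2}+\rho_T^{\rm gap}$, respectively. Minimize over $j$.

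**Lower bound.** Let $\Omega$ be the geodesic. It is a closed proper subset, because $d\ge2$. Theorem 1 gives the term $\rho_T^{\rm gap}$.

Now take $\varsigma$ as in B.4, so small that $\gamma:=\Delta+1/2-\varsigma\ge\gamma_-$. It is enough to prove that, for every $j$,
$$\mathcal R_T(\vartheta)\ge c\min\big\{q_j^{-\xi},\ q_{j+1}^\gamma T^{-1/2}\big\}.\tag{B.10}$$
Indeed, take the last $j$ with $q_j^\gamma T^{-1/2}\le q_j^{-\xi}$, which exists since $q_0=1$. The minimum in (12) is then at most twice the minimum in (B.10).

Put
$$k=q_j,\qquad\eta=\|kv\|,\qquad h=k^{-\zeta_*},\qquad\epsilon=c_0\min\big\{k^{-\xi},\ q_{j+1}^\gamma T^{-1/2}\big\}.$$
Then $\epsilon\le c_0h^\beta$ and $\epsilon h^\Delta k^\kappa\le1$.

*Step 1. A spatial polynomial.* Let $\bar c_k$ and $V_k$ be the mean and variance of $\cos k\theta$ under the probability measure $N_nP_n^2d\mu$. Each $V_k$ is positive, and $V_k\to1/2$ by the Riemann–Lebesgue lemma. So $\inf_kV_k>0$. Define
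$$\Pi(\theta)=\frac{P_n(\theta)(\cos k\theta-\bar c_k)}{V_k}=\sum_m\Pi_mP_m(\theta),\qquad\Pi(\theta)\cos k\theta=\sum_m\Pi_m'P_m(\theta).$$
By (A.1), $\Pi_n=0$ and $\Pi_n'=1$. Both polynomials have degree at most $n+2k$. Each is a combination of a bounded number of cosines, with bounded coefficients. Lemma 3 therefore gives
$$\sum_m(1+m)^{2s}\big(|\Pi_m|+|\Pi_m'|\big)\le Ck^\kappa.\tag{B.11}$$

*Step 2. A perturbation that vanishes on the track.* Let $D(\omega)=G(u(\omega)+\eta^2)$, and put
$$\Xi_m(\omega)=\Pi_m'D(\omega)-\Pi_m\frac{D(\omega+kv)+D(\omega-kv)}2.$$
These functions are even, and $\Xi_n=D$. Adding $\Xi_m$ to each $g_m$ changes the covariance at lag $\tau$ and distance $\theta$ by
$$D^\vee(\tau)\,\Pi(\theta)\,\big(\cos k\theta-\cos kv\tau\big).\tag{B.12}$$
On the track, $\theta=\|v\tau\|$, so this change is zero.

*Step 3. The two models.* By (B.7) with $\lambda=\Delta$, and by (B.8), each $\Xi_m$ is holomorphic near $\mathcal D$. On $\mathcal D$ it satisfies
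$$|\Xi_m(x+iy)|\le\mathfrak e_m\|x\|^{-L},\qquad\mathfrak e_m=C\epsilon h^\Delta\big(|\Pi_m|+|\Pi_m'|\big).$$
By (B.11), $\sum_m(1+m)^{2s}\mathfrak e_m\le C$.

Use (B.9) at degree $n$, and the same noise variance in both models. For $m\ne n$, set
$$g_m^0=(\mathfrak b_m+\mathfrak e_m)u^{-L/2},\qquad g_m^1=g_m^0+\Xi_m\ge\mathfrak b_mu^{-L/2}.$$
If $\eta>0$, then $\Xi_m$ is bounded. If $\eta=0$, then $\Xi_m=O(|\omega|^{-l-\varsigma})=o(|\omega|^{-L})$. In either case, $g_m^1/N_m$ has the form (2), with $\alpha(m)=L$. Thus both models belong to $\mathcal C$.

*Step 4. The remaining difference.* By (B.12), the covariances of the data differ only through the degree $n$ term
$$F=g_n^1-g_n^0-\Xi_n=G(u)-G(u+\eta^2).$$
If $\eta=0$, then $F=0$, and the laws coincide for every $T$.

Suppose $\eta>0$. Concavity of $x\mapsto(1+x)^{\epsilon/2}-1$ gives $0\le-zG'(z)\le2G(z)$ for real $z>0$. Hence, by (B.7) with $\lambda=\varsigma$,
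$$0\le F\le G(u)\min\{1,2\eta^2/u\}\le C\epsilon|\omega|^{-l-\varsigma}\min\{1,\eta^2/\omega^2\}.$$
So (B.5) holds with $\alpha_0=L$ and $A=C\epsilon\eta^{\Delta-\varsigma}$. By Lemma 5 and (7), the divergence is at most
$$C\epsilon^2\big(1+Tq_{j+1}^{-2\gamma}\big)\le Cc_0^2.$$
For small $c_0$, Le Cam's bound gives (B.10). ∎

For Remark 2, let $\theta_1,\dots,\theta_r$ be the distances occurring in the network, including $0$. The polynomial $P_n(\theta)\prod_j(\cos\theta-\cos\theta_j)^2$ vanishes at all of them, and has a positive coefficient at $P_n$. Normalize that coefficient to $1$. Let $\Xi_m$ be the coefficient at $P_m$ multiplied by $G(u)$. With $h=1$ and $\epsilon$ small, Step 3 gives two models in $\mathcal C$ with the same law on the network.

### B.6 Proof of Corollary 1

For irrational $\vartheta$, let $T\to\infty$ and then $j\to\infty$ in (12). For rational $\vartheta$, the minimum in (12) is at least $q^{-\xi}$. This proves (a).

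In (b), the two models are those of B.5 with $k=q$ and $\eta=0$. Since $2\Delta<1$, the condition $T\ge q^{2\beta+2}$ gives $q^{\gamma_+}T^{-1/2}\le\rho_T^{\rm gap}$ for $\gamma_+$ close to $\Delta+1/2$.

For (c), choose $\zeta(\vartheta)<\zeta'<\zeta_*$, and let $q_j$ be the first denominator at least $H_T^{1/\zeta_*}$. For large $T$, $q_j\le H_T^{\zeta'/\zeta_*}$. Both terms of the minimum in (12) are then at most $\rho_T^{\rm gap}$, for $\gamma_+$ close to $\Delta+1/2$. Conclude with $\mathcal R_T(\Omega)\le\mathcal R_T(\vartheta)$ and Theorem 1.

For (d), first suppose that $\zeta(\vartheta)$ is finite, and take $\zeta'>\zeta(\vartheta)$. The first denominator at least $T^{1/(2\xi+2\gamma_+\zeta')}$ gives
$$\mathcal R_T(\vartheta)=O\big(T^{-\xi/(2\xi+2\gamma_+\zeta')}\big).$$
If $\zeta(\vartheta)=\infty$, use $\mathcal R_T(\vartheta)\le1$ instead.

Conversely, take $1<\zeta'<\zeta(\vartheta)$. Infinitely many $j$ have $q_{j+1}\ge q_j^{\zeta'}$. For these $j$, (B.10) gives $\mathcal R_T(\vartheta)\ge cq_j^{-\xi}$ at $T=\lceil q_j^{2\xi+2\gamma_-\zeta'}\rceil$. Letting $\zeta'\to\zeta(\vartheta)$ and $\gamma_\pm\to\Delta+1/2$ identifies the lower limit.

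Finally, $\mathcal R_T(\vartheta)\asymp\rho_T^{\rm gap}$ along $T=\lceil q_j^{\zeta_*(2\beta+2\Delta+1)}\rceil$, because $\zeta_*>1$. Together with Theorem 1, this identifies the upper limit. ∎

### B.7 Proof of Theorem 3

A nonpolar track misses two open caps. Hence both lower bounds follow from Theorem 1.

For the upper bounds, integrals over tori are taken with respect to normalized Haar measure, and constants may depend on $\iota$ and $\mathbf v$. Put $\Theta(x,x')=\operatorname{dist}(\Phi(x),\Phi(x'))$.

*Step 1. Weights.* We construct a bounded function $\Psi$ on the four-dimensional torus such that
$$\iint\Psi\,P_m(\Theta)\,dx\,dx'=\delta_{mn},\qquad m\ge0.\tag{B.13}$$

Let $\iota\ne\pi/2$. We reweight by the distribution of observed distances, whose role is also emphasized in [10]. For uniform $x$, the law of $\Phi(x)$ is invariant under rotations about the axis. Its height has density $\pi^{-1}(\sin^2\iota-z^2)^{-1/2}$. So this law dominates $(2/\pi)\nu$ on the band $|z|<\sin\iota$.

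Two independent uniform points, given their distance, are distributed as a uniform rotation of two points of the equator. A fixed neighbourhood of the identity rotation maps the whole equator into the band. The law $\mu_\iota$ of $\Theta$ therefore satisfies $\mu_\iota\ge c\mu$. Take
$$\Psi=N_nP_n(\Theta)\,\frac{d\mu}{d\mu_\iota}(\Theta).$$

Let $\iota=\pi/2$. Then $\Phi$ maps the measure $\frac\pi2|\cos x_2|\,dx$ to $\nu$. Take
$$\Psi(x,x')=\phi(x)\phi(x'),\qquad\phi(x)=\frac\pi2\sqrt{N_n}\,|\cos x_2|\,S_{n,1}(\Phi(x)).$$
Identity (B.13) follows from (1). The function $\phi$ is Lipschitz.

Choose $H=\lceil H_T\rceil$ in the first case, and $H=\lceil T^{1/(2\beta+1)}\rceil$ in the second. Set
$$K=H^{(\beta+\Delta)/(2s)},\qquad w(t,t')=\Psi_K(t\mathbf v,t'\mathbf v).$$
We may assume that $T$ is so large that $K\ge n$ and $6H\le T$. The bounds below hold at both scales $H$ and $2H$.

*Step 2. Bias.* By (8), $P_m(\Theta)$ is a trigonometric polynomial of degree at most $m$ in each variable. For $m\le K$, therefore,
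$$\Psi_KP_m(\Theta)=\sum_{|k|,|k'|<3K}G_m(k,k')e^{i(k\cdot x-k'\cdot x')},\qquad|G_m|\le C,\quad G_m(0,0)=\delta_{mn}.\tag{B.14}$$
By (13), $H\|k\cdot\mathbf v\|\ge cHK^{-\zeta}$ for $0<|k|<6K$. The right side is a positive power of $H$. By Lemma 1(b) with $r$ large, the nonconstant terms contribute $O(T^{-1})$ to $E\widehat J_H$.

By Lemma 1(a), the degrees $m>K$ contribute $O(H^LK^{-2s})$. Hence
$$|E\widehat J_H-J_H|\le CH^{l-\beta}.$$
Lemma 2 now bounds the risk by $C(H^{-\beta}+H^{\Delta+1/2}T^{-1/2})$. This proves the nonpolar case.

*Step 3. Variance on a polar orbit.* Here
$$\widehat J_H=\frac1Q\sum_{p=0}^{Q-1}A_pA_{p+1},\qquad A_p=H^{-1/2}\sum_t\psi_p(t)\phi_K(t\mathbf v)Y_t.$$
A degree $m\le K$ contributes $\sum_{k,k'}G_m(k,k')I_m(p,p';k\cdot\mathbf v,k'\cdot\mathbf v)$ to $E[A_pA_{p'}]$. By Lemma 1(b)–(c), the total of these terms is $O(T^{-1})$, apart from those with $k=k'=0$ and those with $p=p'$, $k=k'\ne0$.

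To bound the latter, put $U_{mj}=\phi_K\cdot(S_{m,j}\circ\Phi)$. By (1), $G_m(k,k)=N_m^{-1}\sum_j|\widehat U_{mj}(k)|^2$. On the sphere, $\sum_jS_{m,j}^2=N_m$ and $\sum_j|\nabla S_{m,j}|^2=m(m+1)N_m$. Since $\phi_K$ is bounded and Lipschitz uniformly in $K$,
$$\sum_k|k|^2G_m(k,k)\le\frac1{N_m}\sum_j\int|\nabla U_{mj}|^2dx\le C(1+m)^2.$$
Also, $\|k\cdot\mathbf v\|^{-L}\le C|k|^{\zeta L}\le C|k|^2$. By Lemma 1(c), these terms total at most $C\sum_m(1+m)^2B_m\le C$, as $s>1$.

Adding the noise and the degrees $m>K$ gives
$$E[A_pA_{p'}]=I_n(p,p';0,0)+O(\mathbf 1_{\{p=p'\}})+O\big(H^{l-\beta}(1+|p-p'|)^{L-1}\big)+O(T^{-1}).$$
By Lemma 1(d), $\sum_{p'=0}^Q(E[A_pA_{p'}])^2\le CH^{2\alpha(n)}$. Isserlis' formula, applied as in (B.4), yields $\operatorname{Var}(\widehat J_H)\le CH^{2\alpha(n)+1}/T$. By Lemma 2, the risk is at most $C(H^{-\beta}+\sqrt{H/T})\le C\rho_T^{\rm full}$. ∎

### B.8 Proof of Corollary 2

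Since $\vartheta$ is irrational, $q\to\infty$. With $H=q^2\le T^{1/3}$, the right side of (11) is at most $C(q^{1-\kappa}+T^{-1/6})$, which tends to zero. By Lemma 1(d), $J_H\to0$ uniformly on $\mathcal C_0$, and $J_H\to\infty$ uniformly on $\mathcal C$. Markov's inequality completes the proof. ∎
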